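# Exponential Lower Bounds for Pruned Decision Diagrams of Disjoint Bilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic variable elimination (SVE) reduces a disjointly constrained bilinear program (DBLP) to a mixed-integer linear program by storing its value function in an extended algebraic decision diagram (XADD). Such diagrams are kept ordered, and infeasible paths are pruned to keep them small. We ask what each requirement costs. Ordering is cheap: if new linear decisions may be introduced, every XADD has an ordered equivalent of at most quadratic size. Complete pruning, which leaves no infeasible path, can be exponentially expensive. The XOR of $N$ Gaussian random linear constraints on $[0,1]^n$ has an XADD with $2N+1$ nodes. We show that, with high probability, every completely pruned XADD for it has at least $(N/(500n^6\log_2N))^n$ nodes, whatever linear decisions it uses. The exponent $n$ is optimal. We also construct DBLPs over an $n$-cube and a simplex with polynomially many vertices that need $2^{\Omega(n)}$ nodes in every completely pruned XADD whose decisions compare two linear pieces or check a variable bound. These are the decisions that SVE generates on such programs, so its completely pruned output can be exponentially larger than the list of the simplex's vertices.

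**Keywords:** Bilinear programming · Symbolic variable elimination · Decision diagrams · Lower bounds

## 1 Introduction

We consider disjointly constrained bilinear programs (DBLPs)

$$\min\ \mathbf c^\top\mathbf x+\mathbf x^\top Q\mathbf y+\mathbf d^\top\mathbf y\qquad\text{s.t.}\quad \mathbf x\in\mathcal X\subseteq\mathbb R^n,\quad \mathbf y\in\mathcal Y\subseteq\mathbb R^N, \tag{1}$$

where $\mathcal Y$ is a polytope and $\mathcal X$ is a logical combination of linear constraints. Let $h_i(\mathbf x)=d_i+\sum_r x_rQ_{ri}$ be the coefficient of $y_i$. Apart from the term $\mathbf c^\top\mathbf x$, minimizing out $\mathbf y$ leaves the piecewise linear value function

$$g(\mathbf x)=\min_{\mathbf y\in\mathcal Y}\ \sum_{i=1}^N y_i\,h_i(\mathbf x). \tag{2}$$

Jeong, Sanner and Kumar [8] compute $g$ by symbolic variable elimination (SVE) [12], in order to avoid listing the vertices of $\mathcal Y$. They store $g$ in an extended algebraic decision diagram (XADD) [13], whose nodes test linear inequalities, and translate the diagram into a mixed-integer linear program (MILP). The size of the diagram therefore governs the size of their reduction.

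Two conventions shape an XADD. Its decisions follow a fixed order, and linear programming is used to prune branches that contradict earlier decisions. Pruning gives large savings in experiments [13]. Related data structures treat infeasible paths in different ways: some eliminate them all [11], some tolerate them [5], and some exclude inconsistent assignments by adding theory lemmas [10]. Throughout, we call a diagram *pruned* if it has no infeasible path at all.

When the available decisions are fixed in advance, such requirements are known to be costly. A Boolean diagram without infeasible paths is a read-once branching program, and exponential lower bounds for these and for ordered diagrams are classical [3, 17]. Exponential bounds are also known for ordered diagrams that enforce consistency among a given set of equalities [4], and for read-once programs with parity tests [6]. An XADD, however, may use any of infinitely many real linear decisions, and this freedom turns out to defeat the bounds for ordered diagrams. Recent work on linear decision trees for (2) concerns their depth [7]. We know of no earlier superpolynomial lower bound on the cost of pruning that allows arbitrary linear decisions.

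In this work, we prove three results.

- *Ordering is cheap.* With new decisions and a suitable order, every XADD with $S$ nodes has an ordered equivalent with $O(S^2)$ nodes (Proposition 1).
- *Pruning can destroy almost all sharing.* For an XOR of $N$ Gaussian constraints on $[0,1]^n$, with probability at least $1-1/N$ every pruned XADD has at least $(N/(500n^6\log_2N))^n$ nodes. This holds for arbitrary linear decisions, ordered or not, while a tree with $2(N+1)^n$ nodes always suffices (Proposition 2 and Corollary 1).
- *Pruned SVE can lose exponentially to vertex enumeration.* There are DBLPs in which $\mathcal Y$ is a simplex with $n^{O(1)}$ vertices, yet every pruned XADD built from comparisons $h_i\le h_j$ and variable bounds has $2^{\Omega(n)}$ nodes (Proposition 3 and Corollary 2).

## 2 Eliminating and Pruning: Two Worked Examples

We first derive the functions studied in this paper, and then show how pruning can prevent two paths from sharing a node.

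*Example 1.* To eliminate $y_i$, SVE tests the sign of its coefficient and substitutes its lower or upper bound accordingly [8]. For the box $\mathcal Y=[0,1]^N$ this gives

$$g_{\rm box}(\mathbf x)=\sum_{i=1}^N\min\{0,h_i(\mathbf x)\}. \tag{3}$$

Now let $\mathcal Y=\{\mathbf y\ge0:\sum_iy_i=1\}$. Substituting for $y_1$ puts the objective in the form $h_b+\sum_{i\ge t}y_i(h_i-h_b)$, with $b=1$ and $t=2$. The bounds on $y_t$ are $0$ and $1-\sum_{i>t}y_i$, and SVE tests the sign of $h_t-h_b$. Substituting the lower bound preserves the form. So does substituting the upper bound, with $b$ replaced by $t$. The result is

$$g_{\rm sim}(\mathbf x)=\min_{1\le i\le N}h_i(\mathbf x). \tag{4}$$

Its diagram has one comparison node for each pair $b<t$, and $N$ leaves. Changing the elimination order, reordering decisions, or taking the minimum of two leaves creates no decisions other than comparisons.

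*Example 2.* XORs of linear constraints are the main test case in [8]. Consider the XOR of the four constraints

$$x_1+x_2\le1,\qquad x_1-x_2\le1,\qquad x_1\le0,\qquad x_2\le0.$$

The obvious diagram tests them in turn and remembers only the parity. After two tests, the paths (true, true) and (false, false) meet at one node. Their regions are $x_1\le1-|x_2|$ and $x_1>1+|x_2|$. The branch $x_1\le0$ is needed for the first region and is infeasible for the second, so the node must be split.

No other choice of decisions below the node would help. The first region surrounds the origin, where the last two constraints cross. For each closed quadrant, some continuation from the node must therefore be confined to that quadrant. If all four continuations were feasible after the second path, its convex region would meet all four quadrants and hence contain the origin. But the two regions are disjoint.

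Section 4 extends this argument to $n$ dimensions and shows that it applies at very many nodes.

## 3 Diagrams with Linear Decisions

### 3.1 Diagram Representation

A *decision* is a test $\ell(\mathbf x)\le0$ or $\ell(\mathbf x)<0$, with $\ell$ affine and nonconstant. We identify decisions that split $\mathbb R^n$ into the same two sets, so rescaling or negating a decision does not give a new one.

A *diagram* is a finite directed acyclic graph in which every node is reachable from a root. Each internal node has a decision and two outgoing arcs, one per outcome. Paths are sequences of arcs, and a path is *complete* if it runs from the root to a leaf. The *region* $R(\pi)\subseteq\mathbb R^n$ of a path $\pi$ is the convex set of points satisfying the outcomes along it. Two different paths from the root to the same node diverge at some decision, so their regions are disjoint.

An *XADD* is a diagram whose leaves carry affine functions or $\infty$. It *represents* a function on a set if, at each point of the set, the leaf reached has the correct value. Two XADDs are *equivalent* if they agree on $\mathbb R^n$. We treat the two conventions as separate properties. A diagram is

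- *ordered* if its decisions strictly increase along every path, for some linear order on decisions;
- *pruned* if $R(\pi)\ne\emptyset$ for every complete path $\pi$.

Our lower bounds ask for correctness only on a cube, and for feasibility only somewhere in $\mathbb R^n$. They therefore also cover XADDs that return $\infty$ outside the cube, or whose paths must all be feasible inside it.

### 3.2 Basic Size Bounds

The first bound is the standard count of cells in an arrangement.

**Lemma 1.** *A pruned diagram with $m$ distinct decisions has at most $(m+1)^n$ complete paths. Every XADD with $m$ distinct decisions is equivalent to a pruned tree with fewer than $2(m+1)^n$ nodes and no new decisions.*

*Proof.* Any $n+1$ affine functions satisfy a relation $\sum_i\alpha_i\ell_i\equiv\text{const}$ with $\boldsymbol\alpha\ne0$. Consider outcomes that make every $\alpha_i\ell_i$ nonnegative, and the opposite outcomes, which make every $\alpha_i\ell_i$ nonpositive. One side of each decision is strict, so these two patterns cannot both occur. Hence no $n+1$ decisions take all $2^{n+1}$ truth patterns. By Sauer's lemma [15], the $m$ decisions take at most $\sum_{i\le n}\binom mi\le(m+1)^n$ patterns. Points on different complete paths have different patterns, which proves the first claim.

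For the second, unfold the XADD into a tree and bypass, from the top down, every node with an infeasible outcome. ∎

Ordering a Boolean diagram can increase its size exponentially under every order [3]. Over the reals, a decision can instead be repeated by perturbing it with the nearest hyperplane.

**Proposition 1 (Ordering).** *Every XADD with $S$ nodes whose decisions lie on $m\le S$ distinct hyperplanes is equivalent to an ordered XADD with $O(mS)$ nodes, which may use new decisions.*

*Proof.* Let $\ell_1,\dots,\ell_m$ define the hyperplanes. Rescale them by positive factors so that the functions $\ell_i$ and $\ell_i\pm\ell_j$ ($j<i$) are nonconstant and pairwise nonproportional. Generic factors achieve this, because the $\ell_i$ are pairwise linearly independent.

The first part of the new diagram finds an index $j$ minimizing $|\ell_j(\mathbf x)|$, together with the sign of $\ell_j(\mathbf x)$ in $\{-,0,+\}$. Stage $i$ starts from the best index $j<i$ and its sign. It finds the sign of $\ell_i$ from the decisions $\ell_i\le0$ and $\ell_i<0$. If both signs are nonzero, it compares the absolute values with one decision $\pm\ell_i<\pm\ell_j$. Each stage has $O(m)$ nodes, and different stages use different hyperplanes. Ordering the decisions by stage, with the comparisons last in each stage, makes this part ordered.

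To each of the at most $3m$ outcomes, attach a copy of the original XADD. In a copy for index $j$, bypass the nodes on hyperplane $j$, whose outcomes are known. At a node on hyperplane $i\ne j$, replace $\ell_i$ by $\ell_i+\eta\ell_j$ with $0<\eta<1$. Since $|\ell_j(\mathbf x)|\le|\ell_i(\mathbf x)|$, the two functions have the same sign at $\mathbf x$, zero included.

Choose $\eta$ separately for each node, avoiding the finitely many values that give a constant function or a hyperplane already used. Each new decision then occurs at just one node, so a topological order of the copies completes the ordering. ∎

In particular, (4) always has an ordered XADD with $O(N^4)$ nodes.

## 4 Pruned Diagrams with Arbitrary Decisions

In this section the domain is $[0,1]^n$, and $H_i=\{h_i=0\}$. A diagram *resolves* $H_1,\dots,H_N$ if, for every complete path $\pi$, no $H_i$ meets the interior of $R(\pi)\cap[0,1]^n$. A *crossing* is a point of $(0,1)^n$ lying on $n$ of the $H_i$ with linearly independent normals.

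### 4.1 Crossings Prevent Sharing

**Lemma 2.** *Let a pruned diagram resolve $H_1,\dots,H_N$, and let $\pi$ be a path from the root to a node $v$. If the interior of $R(\pi)$ contains a crossing, then $\pi$ is the only path from the root to $v$.*

*Proof.* Use the $n$ functions that define the crossing as coordinates, so that the crossing is the origin. For $\tau\in\{-,+\}^n$, let $O_\tau$ be the corresponding open orthant. Choose $\mathbf u\in O_\tau$ not parallel to any decision hyperplane. For all small $t>0$, the point $t\mathbf u$ follows one and the same complete path $\pi\rho_\tau$.

Let $K$ be the intersection of those half-spaces along $\rho_\tau$ whose boundary contains the origin. It is a convex cone with $\mathbf u$ in its interior. The other outcomes along $\rho_\tau$ hold strictly at the origin, so $R(\pi\rho_\tau)$ coincides with $K$ near the origin. Because the diagram resolves the hyperplanes, the interior of $K$ meets no coordinate hyperplane near the origin. Being a cone, it meets none at all. Hence

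$$R(\rho_\tau)\subseteq K\subseteq\overline{O_\tau}. \tag{5}$$

Let $\pi'$ be any path from the root to $v$. Each complete path $\pi'\rho_\tau$ is feasible, so by (5) the convex set $R(\pi')$ meets every closed orthant.

A convex set with this property contains the origin. Indeed, pair the orthants that differ only in the last sign, and join their chosen points by segments. This gives a point of the set in every closed orthant of $\{x_n=0\}$, and induction on $n$ applies.

Thus $R(\pi)$ and $R(\pi')$ both contain the origin, and so $\pi'=\pi$. ∎

### 4.2 Random Crossings Meet Every Large Convex Set

From now on in this section, the entries of $Q$ and $\mathbf d$ are independent standard Gaussians. We show that the crossings meet every convex set of sufficient volume. This is a finite version of the Danzer property, and the passage to a finite family of test sets below is standard in that setting [16]. The additional difficulty is that crossings sharing a hyperplane are dependent.

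**Lemma 3.** *Let $T\subseteq(0,1)^n$ be a Borel set of volume at least $\alpha^n$, where $\alpha>0$. If $b\ge35n^2/\alpha$, then $H_1,\dots,H_b$ have a crossing in $T$ with probability at least $1/2$.*

*Proof.* For an $n$-subset $I\subseteq\{1,\dots,b\}$, let $\mathbf p_I$ be the almost surely unique common point of its hyperplanes. Identify $\mathbf x$ with the line through $(1,\mathbf x)$ in $\mathbb R^{n+1}$. Then $\mathbf p_I$ is a uniformly random line. Its law $\mu$ has density

$$\Gamma\!\left(\tfrac{n+1}2\right)\big(\pi(1+\|\mathbf x\|^2)\big)^{-(n+1)/2}.$$

By Stirling's bound $\Gamma(t)\ge\sqrt{2\pi/t}\,(t/e)^t$, this is at least $7^{-n}$ on the cube. Write $\mu(T)=r^n$, so that $\alpha/7\le r\le1$.

Suppose that $|I\cap J|=j$ with $0<j<n$, and put $k=n-j$. Given the shared hyperplanes, $\mathbf p_I$ and $\mathbf p_J$ are independent uniform lines in a space of dimension $k+1$. The sine $s$ of their angle therefore has density

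$$c_k\,s^{k-1}(1-s^2)^{-1/2},\qquad 1/c_k=\int_0^{\pi/2}\sin^{k-1}t\,dt.$$

The joint law of the two lines is invariant under orthogonal maps, so it is determined by the law of $s$, and $s$ is independent of $\mathbf p_I$. Relative to $\mu\otimes\mu$, the joint law thus has density $(c_k/c_n)s^{-j}\le s^{-j}$. Also $\Pr[s\le r]\le r^k$, because $(1-s^2)^{-1/2}$ is increasing. Separating the cases $s\le r$ and $s>r$ gives

$$\Pr[\mathbf p_I,\mathbf p_J\in T]\le r^nr^k+r^{-j}r^{2n}=2r^{2n-j}. \tag{6}$$

The final bound also holds for $j=n$. For $j=0$, the two points are independent.

The fraction of pairs $(I,J)$ with $|I\cap J|=j$ is at most $\binom nj(n/b)^j$. Let $Z$ count the sets $I$ with $\mathbf p_I\in T$. Since $br\ge5n^2$, Chebyshev's inequality and (6) yield

$$\Pr[Z=0]\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le2\sum_{j=1}^n\binom nj\Big(\frac n{br}\Big)^j\le2(e^{1/5}-1)<\frac12.\qquad∎$$

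**Lemma 4.** *Let $N\ge2$, and suppose that $\lambda:=500n^6(\log_2N)/N\le1$. With probability at least $1-1/N$, every convex subset of $[0,1]^n$ of volume at least $\lambda^n$ has a crossing in its interior.*

*Proof.* Put $\varrho=N^{-n}/2$ and $M=8nN^n$. Consider the open $\varrho/4$-neighborhoods of convex hulls of $n+1$ points of the grid $\{0,1/M,\dots,1\}^n$. Call such a neighborhood a *test set* if it lies in the cube and has volume at least $(\lambda/2n)^n$. There are at most $(M+1)^{n(n+1)}\le N^{4n^3}$ test sets.

We claim that every convex $K\subseteq[0,1]^n$ of volume at least $\lambda^n$ has a test set in its interior. We may assume that $K$ is closed. Let $\Delta\subseteq K$ be a simplex of maximum volume. By maximality, all barycentric coordinates of points of $K$ are at most $1$. So $K$ lies in a copy of $\Delta$ scaled by $-n$, and

$$\operatorname{vol}\Delta\ge(\lambda/n)^n\ge N^{-n}.$$

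The surface area of $\Delta$ is at most that of the cube, which is $2n$. Its inradius is therefore at least $n\operatorname{vol}\Delta/(2n)\ge\varrho$.

Shrink $\Delta$ by a factor $2$ about its incenter to obtain $\Delta'$. The $\varrho/2$-neighborhood of $\Delta'$ lies in $\Delta$. Rounding the vertices of $\Delta'$ to the grid moves each by less than $\varrho/4$. The open $\varrho/4$-neighborhood of the rounded simplex thus contains $\Delta'$ and lies in the interior of $\Delta$. This proves the claim.

Now apply Lemma 3 with $\alpha=\lambda/2n$ to disjoint batches of $b=\lceil70n^3/\lambda\rceil\le71n^3/\lambda$ hyperplanes. There are at least $7n^3\log_2N-1$ independent batches, so a fixed test set contains no crossing with probability at most $2N^{-7n^3}$. By the union bound, some test set contains none with probability at most $2N^{-3n^3}\le1/N$. ∎

We can now prove the first lower bound.

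**Proposition 2 (Pruning with arbitrary decisions).** *Let $n\ge1$ and $N\ge2$, and let $h_1,\dots,h_N$ have independent standard Gaussian coefficients. With probability at least $1-1/N$, every pruned diagram that resolves $H_1,\dots,H_N$ has at least*

$$\left(\frac N{500\,n^6\log_2N}\right)^{n} \tag{7}$$

*nodes.*

*Proof.* The bound is $\lambda^{-n}$, which is trivial if $\lambda>1$. Otherwise, assume the event of Lemma 4, and let the diagram have $S$ nodes.

Call a path from the root *rich* if its region has a crossing in its interior. The empty path is rich, prefixes of rich paths are rich, and no complete path is rich. By Lemma 2, different rich paths end at different internal nodes, so there are at most $S-1$ of them.

The rich paths are the internal nodes of a binary tree whose leaves are the minimal paths that are not rich. There are thus at most $S$ such minimal paths. Their regions partition $\mathbb R^n$, and by Lemma 4 each meets the cube in volume less than $\lambda^n$. Hence $S\lambda^n>1$. ∎

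**Corollary 1.** *In the setting of Proposition 2, with probability at least $1-1/N$, the bound (7) holds for*

*(a) every pruned XADD that represents on $[0,1]^n$ a function which is finite where the XOR of the constraints $h_i\le0$ holds, and $\infty$ elsewhere;*

*(b) every pruned diagram such that $g_{\rm box}$ is affine on $R(\pi)\cap[0,1]^n$ for each complete path $\pi$.*

*Proof.* The $H_i$ are almost surely distinct. An open set that meets $H_i$ then contains a point lying on $H_i$ alone. Near that point the XOR is not constant and $g_{\rm box}$ is not affine. So both kinds of diagram resolve the hyperplanes. ∎

The $0/\infty$ indicator of the XOR has an ordered XADD with $2N+1$ nodes. For fixed $n$, Corollary 1 and Lemma 1 place its smallest pruned size between $\Omega((N/\log N)^n)$ and $O(N^n)$, with high probability. For $N=n^7$, that size is $2^{\Theta(n\log n)}$.

Part (b) covers diagrams that accumulate their value along the arcs, in the spirit of [14]. Without pruning, a chain of $N$ decisions represents (3) in this way.

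*Remark.* General position cannot replace randomness here. Let $h_i(\mathbf x)=t_i^n+\sum_rx_rt_i^{r-1}$ with $t_1>\dots>t_N$. The possible outcome sequences in $\mathbb R^n$, preceded by "positive", are exactly those with at most $n$ changes. Counting the changes and stopping at the $n$th gives a pruned XADD for the XOR with $O(nN)$ nodes.

## 5 Pruned Diagrams for DBLPs over a Simplex

The functions of Section 4 have many pieces, so a large pruned diagram for them may still be comparable to an explicit list. We now show that pruning can be expensive even when the list is short.

A *comparison XADD* for (4) on a cube is an XADD that represents it and in which every decision either compares two pieces $h_i,h_j$ or lies on a facet hyperplane of the cube. By Example 1, SVE produces a comparison XADD.

We will show that a small comparison XADD has more paths than Lemma 1 permits a pruned one to have. The construction has two parts. The first forces many more free comparisons than there are variables. Like the lower bounds for comparison queries in [9], it uses widely separated scales. The second makes these comparisons reveal many input coordinates.

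### 5.1 Forcing Many Comparisons

Let $k$ be a large integer and $L=65k+131$. A *word* is an element of $\{-1,0,1\}^L$. A *label* is a pair $(i,\sigma)$, where $i\in\{1,\dots,k\}$ is a *block* and $\sigma$ is a word with at most $130$ nonzero letters. There are $m=\Theta(k^{131})$ labels, which we number $j=0,\dots,m-1$. Put

$$\delta_j=\frac{m+j}{10m}\in[0.1,0.2),\qquad \varepsilon=\frac1{Cm},$$

where $C$ is a sufficiently large absolute integer constant.

Let $\chi(-1)=-1$, $\chi(0)=3$ and $\chi(1)=1$. For any word $\sigma$, define

$$u_\sigma=\sum_r\sigma_r\varepsilon^r,\qquad s_\sigma=\sum_r\chi(\sigma_r)\varepsilon^r,\qquad v_\sigma=\sum_r2\sigma_r^2\varepsilon^{2r}+\sum_{r'<r}\chi(\sigma_{r'})\sigma_r\varepsilon^{r+r'}.$$

Block $i$ has three variables $w_{i1},w_{i2},w_{i3}$. To the label $j=(i,\sigma)$ we attach the affine function

$$\psi_j(\mathbf w)=w_{i2}-2u_\sigma w_{i1}+u_\sigma^2+\delta_j\big(w_{i3}-v_\sigma-s_\sigma(w_{i1}-u_\sigma)\big). \tag{8}$$

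A *position of length $t$* assigns a string of $t$ letters to each block. Its *points* are the vectors $\mathbf w\in\mathbb R^{3k}$ obtained by completing each block's string to an arbitrary word $\omega$ and setting that block's variables to $(u_\omega,u_\omega^2,v_\omega)$. A label $(i,\sigma)$ is *alive* if $\sigma$ begins with the string of block $i$, and *dead* otherwise.

**Lemma 5.** *Consider a position of length at most $65k$, and distinct labels $j,j'$. All its points lie in $(-1,1)^{3k}$ and satisfy $0\le\psi_j<1$. Moreover:*

*(a) If $j$ or $j'$ is dead, then $\psi_j-\psi_{j'}$ has the same nonzero sign at all points of the position.*

*(b) If both are alive, one can append a letter to every string, at most two of them nonzero, so that at least one of $j,j'$ dies and $\psi_j<\psi_{j'}$ at all points of the new position.*

*(c) If $j$ is alive, then at some point of the position $\psi_j$ is the unique smallest of the $m$ functions.*

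*Proof.* Let $j=(i,\sigma)$, and let block $i$ be completed to $\omega$. Then

$$\psi_j=(u_\omega-u_\sigma)^2+\delta_jE,\qquad E=v_\omega-v_\sigma-s_\sigma(u_\omega-u_\sigma).$$

This is $0$ if $\omega=\sigma$. Otherwise, let $l$ be the first index at which the words differ, and put $\alpha=\sigma_l$ and $\beta=\omega_l$. We have

$$E=\sum_r2(\omega_r^2-\sigma_r^2)\varepsilon^{2r}+\sum_{r'<r}\big(\chi(\omega_{r'})\omega_r-\chi(\sigma_{r'})\sigma_r\big)\varepsilon^{r+r'}-\sum_{r',r}\chi(\sigma_{r'})(\omega_r-\sigma_r)\varepsilon^{r+r'}.$$

Terms with $r<l$ vanish, and terms with $r'<l\le r$ cancel between the last two sums. Hence $E=\varepsilon^{2l}\big(2(\beta^2-\alpha^2)-\chi(\alpha)(\beta-\alpha)+O(\varepsilon)\big)$, and

$$\psi_j=\varepsilon^{2l}\big(\kappa+O(\varepsilon)\big),\qquad
\kappa=\begin{cases}1-\delta_j&\text{if }(\alpha,\beta)=(0,1)\text{ or }(\pm1,0),\\ 1+5\delta_j&\text{if }(\alpha,\beta)=(0,-1),\\ 4+2\delta_j&\text{if }(\alpha,\beta)=(\pm1,\mp1).\end{cases} \tag{9}$$

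The implied constants are absolute, since the remainders are bounded by geometric series.

The three ranges of $\kappa$ are disjoint, and the values of $\kappa$ for different labels differ by at least $1/(10m)$. For large $C$, the stated bounds on $\mathbf w$ and $\psi_j$ follow, and each value (9) is positive. These values are ordered by a simple rule: a larger $l$ gives a smaller value, and for equal $l$ a smaller $\kappa$ gives a smaller value.

(a) For a dead label, the position determines $l$ and $\kappa$. An alive label has value $0$, or has a larger $l$ than every dead label. The rule therefore determines the sign.

(b) If the labels belong to different blocks, or have different next letters, append letters that keep $j$ alive and kill $j'$. Otherwise they share a block and a next letter $\alpha$. By (9), $\kappa$ increases with $\delta$ for one choice of $\beta\ne\alpha$, and decreases with $\delta$ for the other. Append the letter that gives $j$ the smaller $\kappa$. In both cases, append $0$ in all other blocks.

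(c) Complete the block of $j$ to the word of $j$, and complete all other blocks with $1$s. Those other words have at least $131$ nonzero letters, so $\psi_j$ is the only function that vanishes. ∎

### 5.2 Making Comparisons Reveal Coordinates

Let $q$ be the least integer with $2^q>m$, and let $\gamma=\lfloor k/(16q)\rfloor$. Then $q=\Theta(\log k)$, and for large $k$,

$$q\gamma\ge k/20,\qquad 16qk\le2^{q/8}. \tag{10}$$

We need a standard expanding set system.

**Lemma 6.** *There are sets $A_0,\dots,A_{m-1}\subseteq\{1,\dots,k\}$, each of size at most $q$, such that the sets of any $\gamma$ distinct labels cover at least $q\gamma/2$ elements.*

*Proof.* Form each set from $q$ independent uniform draws. Among the $q\gamma$ draws for $\gamma$ fixed labels, each repeats an earlier one with conditional probability at most $q\gamma/k\le1/16$. At least half of them are repeats with probability at most $2^{q\gamma}16^{-q\gamma/2}=2^{-q\gamma}$. There are at most $m^\gamma<2^{q\gamma}$ choices of labels, so the union bound applies. ∎

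Our DBLP has $n=4k$ variables $\mathbf x=(\mathbf z,\mathbf w)\in[-2,2]^{k}\times[-2,2]^{3k}$. Its simplex has one vertex for each label $j$ and each $\mathbf a\in\{0,1\}^{A_j}$, with piece

$$h_{j,\mathbf a}(\mathbf z,\mathbf w)=(qm+j)\sum_{r\in A_j}\big(a_r(1-z_r)+(1-a_r)z_r\big)+\psi_j(\mathbf w). \tag{11}$$

The number of pieces satisfies $m\le N\le m2^q\le2^{2q}$, so $N=n^{O(1)}$. The coefficients are rational, with $O(n\log n)$ bits each.

The proof below combines two familiar devices: cutting a computation into segments [2], and counting light arcs [1].

**Proposition 3 (Pruning with comparisons).** *For all sufficiently large $n=4k$, every pruned comparison XADD for the minimum of the pieces (11) on $[-2,2]^n$ has at least $2^{n/1280}$ nodes.*

*Proof.* Let the XADD have $S$ nodes and $P$ complete paths. At each comparison node, fix a pair of pieces that defines its decision. There are at most $N(N-1)+4n<N^2$ distinct decisions, so Lemma 1 gives

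$$\log_2P\le2n\log_2N\le16qk. \tag{12}$$

At each internal node, call *light* the arc whose head has fewer paths to the leaves, breaking ties arbitrarily. A light arc at least halves the number of remaining paths. By (12), every path has at most $16qk$ light arcs.

*Step 1: one walk for each $\mathbf z\in\{0,1\}^k$.* Fix such a $\mathbf z$, and call the piece $h_{j,\mathbf a}$ *active* if $\mathbf a$ is the restriction of $\mathbf z$ to $A_j$. The first term of (11) equals $(qm+j)D$, where $D\in\{0,\dots,q\}$ is the number of coordinates in which $\mathbf a$ and $\mathbf z$ disagree. Since $jD<qm$, two pieces with different labels have equal first terms only if both are active.

Given a position, call a node *open* if it compares two active pieces with distinct alive labels. Any other node has the same outcome at $(\mathbf z,\mathbf w)$ for all points $\mathbf w$ of the position. There are four cases:

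- For a facet decision, all these points are interior to the cube.
- For two pieces with the same label, their difference does not involve $\mathbf w$.
- For two pieces with different first terms, those integers decide the outcome, because $0\le\psi_j<1$.
- For two active pieces, one of which has a dead label, Lemma 5(a) applies.

Start at the root with the position of length $0$. At a node that is not open, follow the common outcome. At an open node, take the light arc, and use Lemma 5(b) to extend the position so that all its points take that arc. At every stage, all points of the current position follow the path walked so far. Stop immediately after leaving the $65k$-th open node.

The walk cannot reach a leaf earlier. After fewer than $65k$ open nodes, fewer than $130k$ nonzero letters have been used. Some block therefore has at most $129$ of them, and so has two alive labels. By Lemma 5(c), the current region contains two points of the cube with different unique minimizing pieces. If $g_{\rm sim}$ were affine on the segment between them, a piece that is minimal at the midpoint would be minimal at both ends. So $g_{\rm sim}$ is not affine there, and the current node is not a leaf.

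*Step 2: every walk has a thin segment.* Cut the walk into $\lfloor65k/\gamma\rfloor$ consecutive segments, each leaving exactly $\gamma$ open nodes, and discard the remainder. There are more than $64k/\gamma$ segments. Call a segment *thin* if the diagram has at most $2^{q\gamma/4}$ paths between its endpoints.

If no segment were thin, replacing the segments independently would give

$$\log_2P>\frac{64k}{\gamma}\cdot\frac{q\gamma}4=16qk,$$

contradicting (12).

*Step 3: a thin segment describes much of $\mathbf z$.* A thin segment, with its open nodes marked, is specified by three choices: its endpoints, a path between them, and $\gamma$ of that path's light arcs. The number of such marked segments is at most

$$S^2\,2^{q\gamma/4}\,(16qk)^\gamma.$$

Each open node kills at least one of its two labels, and dead labels never appear at later open nodes. The marked nodes therefore involve at least $\gamma$ distinct labels. Their pieces are active, so by Lemma 6 they determine at least $q\gamma/2$ coordinates of $\mathbf z$. One marked segment thus serves at most $2^{k-q\gamma/2}$ vectors $\mathbf z$.

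By Step 2, every $\mathbf z$ is served, and so

$$2^k\le S^2\,2^{q\gamma/4}\,(16qk)^\gamma\,2^{k-q\gamma/2}.$$

With (10), this gives $S^2\ge2^{q\gamma/8}\ge2^{k/160}$, that is, $S\ge2^{n/1280}$. ∎

**Corollary 2.** *For every sufficiently large $n$ divisible by $4$, there is a DBLP of encoding length $n^{O(1)}$, over an $n$-cube and a simplex with $n^{O(1)}$ vertices, with the following properties. Its value function has an ordered XADD with $n^{O(1)}$ nodes. If SVE returns it as a pruned XADD, that XADD has $2^{\Omega(n)}$ nodes, for every elimination order and every decision order.*

*Proof.* Use the pieces (11). The first claim follows from Example 1 and Proposition 1. The second follows from Example 1 and Proposition 3. ∎

By Lemma 1, a pruned comparison XADD with $2^{O(n\log n)}$ nodes exists, so the exponent is tight up to a logarithmic factor. The DBLP itself is solved by $N$ linear programs. The entire blow-up comes from the representation.

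## 6 Conclusion and Future Work

We separated the costs of the two conventions behind the XADD reduction of a DBLP. Ordering costs at most a quadratic increase in size once new decisions are allowed. Removing all infeasible paths can cost an exponential increase. This holds with arbitrary linear decisions for random XORs of constraints, and with the decisions of SVE for value functions that have polynomially many pieces.

The bounds are asymptotic, and we have not optimized their constants. They concern complete pruning only: bypassing a node at which all inputs take the same arc never enlarges a diagram. An infeasible path is followed by no input and does not affect the value function. An implementation can therefore leave it in place whenever removing it would split a shared node.

We have not been able to remove the restriction to comparisons in Proposition 3. It remains open whether every minimum of $N$ affine functions has a pruned XADD of size polynomial in $N$ when arbitrary linear decisions are allowed.

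## References

1. Beame, P., Li, J., Roy, S., Suciu, D.: Lower bounds for exact model counting and applications in probabilistic databases. In: UAI (2013)
2. Borodin, A., Cook, S.: A time-space tradeoff for sorting on a general sequential model of computation. SIAM Journal on Computing **11**(2), 287–297 (1982)
3. Bryant, R.E.: On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. IEEE Transactions on Computers **40**(2), 205–213 (1991)
4. Bryant, R.E., Velev, M.N.: Boolean satisfiability with transitivity constraints. ACM Transactions on Computational Logic **3**(4), 604–627 (2002)
5. Chaki, S., Gurfinkel, A., Strichman, O.: Decision diagrams for linear arithmetic. In: FMCAD (2009)
6. Gryaznov, S., Pudlák, P., Talebanfard, N.: Linear branching programs and directional affine extractors. In: CCC (2022)
7. Guyard, T., Oliveira, C., Schiffer, M., Uchoa, E., Vidal, T.: Linear decision tree policies for integer linear programs. arXiv:2605.02582 (2026)
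8. Jeong, J., Sanner, S., Kumar, A.: A mixed-integer linear programming reduction of disjoint bilinear programs via symbolic variable elimination. In: CPAIOR (2023)
9. Kane, D.M., Lovett, S., Moran, S., Zhang, J.: Active classification with comparison queries. In: FOCS (2017)
10. Michelutti, M., Masina, G., Spallitta, G., Sebastiani, R.: Canonical decision diagrams modulo theories. arXiv:2404.16455 (2024)
11. Møller, J., Lichtenberg, J., Andersen, H.R., Hulgaard, H.: Difference decision diagrams. In: CSL (1999)
12. Sanner, S., Abbasnejad, E.: Symbolic variable elimination for discrete and continuous graphical models. In: AAAI (2012)
13. Sanner, S., Delgado, K.V., de Barros, L.N.: Symbolic dynamic programming for discrete and continuous state MDPs. In: UAI (2011)
14. Sanner, S., McAllester, D.: Affine algebraic decision diagrams (AADDs) and their application to structured probabilistic inference. In: IJCAI (2005)
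15. Sauer, N.: On the density of families of sets. Journal of Combinatorial Theory, Series A **13**, 145–147 (1972)
16. Solomon, Y., Weiss, B.: Dense forests and Danzer sets. arXiv:1406.3807 (2014)
17. Wegener, I.: Branching Programs and Binary Decision Diagrams. SIAM (2000)
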